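# Chamfer Gradient Flows for Surface Registration: Closest-Point Limit and Long-Time Behaviour

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chamfer distance is a standard data term for non-rigid surface registration, and its dependence on the initial surface is usually attributed to local minima. We identify a different cause. The source is a mesh with $N$ vertices and the target is the area measure of a smooth closed connected surface. First, after a random perturbation of the vertices, which may be as small as $\exp(-N^{1/3})$, the target-to-source half of the loss exerts a vanishing average force. If the source gives no mass to the cut locus of the target, the gradient flow therefore converges under mesh refinement to the one-sided closest-point flow. This holds on bounded time intervals for a fixed mesh Laplacian weight, and up to times $o(N^{1/3})$ without regularisation. Second, if no plane meets the target in positive area, every local minimum of the unregularised loss is within a constant factor of the global minimum and spreads its vertices over the whole target. Third, for convex real-analytic targets, the unregularised flow converges to a configuration with these two properties from almost every initial condition. For such targets the limits of fine meshes and long times do not commute.

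## 1. Introduction

Non-rigid surface registration moves the vertices of a source mesh onto a target surface in order to establish a correspondence. The iterative closest point (ICP) objective attracts each vertex to its nearest target point (Besl and McKay, 1992). The Chamfer distance adds a reverse term, through which each target point attracts its nearest vertex (Fan et al., 2017). This term is meant to make the source cover the target. Nevertheless, point sets fitted with it are often very unevenly distributed (Achlioptas et al., 2018).

Ma et al. (2026) treat registration as optimisation over probability measures. They write down a Wasserstein gradient for the Chamfer distance and analyse the convergence of their optimiser, AdamFlow, to critical points. In their experiments the Chamfer gradient flow performs better after a sliced Wasserstein stage, and their motivation for that stage is that local matching is prone to local minima. Two questions are left open. What does the Chamfer flow compute on a fine mesh? Are poor local minima the reason that it needs a warm start?

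The reverse term is the quantisation energy, whose critical points are centroidal Voronoi tessellations (Du et al., 1999). Its global minimisers are known to be well distributed (Gruber, 2004; Graf et al., 2012). Those proofs relocate points over long distances, so they do not apply to local minima. Caglioti et al. (2015) derived a continuum limit of the quantisation flow in one dimension. Mérigot et al. (2021) obtained descent guarantees for equal-mass Wasserstein quantisation from separated initial points, and noted the absence of an energy guarantee for the Voronoi problem. For the sliced Wasserstein loss, Vauthier (2026) used second-order conditions to show that local minima do not concentrate on curves. We know of no published result that determines the fine-mesh limit of the Chamfer flow or bounds the loss at all its local minima.

In this work we answer both questions for a smooth closed connected target. The main contributions are as follows.

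1. We prove that, for slightly perturbed sources that avoid the cut locus, the fine-mesh limit of the Chamfer flow is the ICP flow. The reverse term of the formal Wasserstein gradient disappears, and the computed correspondence is the closest-point projection of the initial surface.
2. We prove that, for targets with no planar part of positive area, all local minima of the unregularised Chamfer distance have the optimal order $1/N$ and none is collapsed.
3. We prove that, for convex analytic targets, the unregularised flow attains this order from almost every initial condition. In that setting collapse is a transient whose duration grows at least polynomially in $N$.

## 2. Preliminaries

**Target surface.** Let $S\subset\mathbb R^3$ be a smooth compact connected embedded surface without boundary, with area measure $\sigma$. After a dilation, $\sigma(S)=1$. We call $S$ *non-flat* if every plane meets it in a null set. Every real-analytic $S$ is non-flat. Constants $c,C>0$ depend only on $S$ unless stated otherwise. We write $B(x,r)$ for balls in $\mathbb R^3$, $D(z,r)$ for planar discs, and $D_r=D(0,r)$.

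Let $\Pi x$ be a point of $S$ nearest to $x$, and let $\mathcal U$ be the open set on which $\Pi$ is single-valued and smooth. Its complement, the *cut locus*, is Lebesgue-null (Mantegazza and Mennucci, 2003). The set $\mathcal U$ contains $S$, and it contains $[x,\Pi x]$ whenever it contains $x$. If $n(p)$ is a unit normal, then
$$|(y-p)\cdot n(p)|\le C|y-p|^2\qquad(y,p\in S).\tag{1}$$
The *chart at $p$* is the parametrisation $Y(z)=(z,\phi(z))$ of $S$ over its tangent plane at $p$. It is defined on a disc of fixed radius, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $|\nabla^2\phi|\le C$.

**Chamfer distance.** For $X=(x_1,\dots,x_N)$ with $N\ge2$, put $d(y)=\min_i|y-x_i|$. The Chamfer distance between $\hat\mu_X=\frac1N\sum_i\delta_{x_i}$ and $\sigma$ is
$$F(X)=\frac1{2N}\sum_i\operatorname{dist}(x_i,S)^2+Q(X),\qquad Q(X)=\frac12\int_Sd^2\,\mathrm d\sigma .$$
Let $V_i\subset S$ consist of the points strictly closer to $x_i$ than to any other vertex, and set
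$$m_i=\sigma(V_i),\qquad q_i=\int_{V_i}|y-x_i|^2\,\mathrm d\sigma,\qquad f_i=N\int_{V_i}(y-x_i)\,\mathrm d\sigma .$$

**Chamfer gradient flow.** Each vertex has mass $1/N$, so the Wasserstein gradient flow with mesh Laplacian weight $\lambda\ge0$ is
$$\dot x_i=-(x_i-\Pi x_i)+f_i-\lambda(\mathcal LX)_i.\tag{2}$$
Here $(\mathcal LX)_i$ is $x_i$ minus the mean of its mesh neighbours, as in Ma et al. (2026). We call $f_i$ the *reverse force*. Since $F$ is semiconcave, we interpret (2) as $\dot X\in-N\partial F(X)-\lambda\mathcal LX$, with $\partial F$ the superdifferential. The solution is unique for almost every initial condition (Appendix B.1).

**Vertexwise stability.** We call $X$ *vertexwise stable* if the following holds for each $i$. There is a neighbourhood $S_i\subset S$ of some point nearest to $x_i$ such that, with $\operatorname{dist}(\cdot,S_i)$ in the $i$-th term of $F$, moving $x_i$ alone by $v$ changes $F$ by at least $-o(|v|^2)$. Every local minimiser is vertexwise stable, with $S_i=S$.

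## 3. Chamfer flow for surface registration

### 3.1 Fine-mesh limit

Without the reverse force and the Laplacian, a vertex in $\mathcal U$ follows the ICP trajectory
$$\xi_i(t)=\Pi x_i(0)+e^{-t}\big(x_i(0)-\Pi x_i(0)\big).$$

**Theorem 1.** *Fix $\lambda\ge0$, and suppose that $S$ and all initial vertices lie in $B(0,R_*)$.*

*(a) If $X(0)$ is random with density at most $\delta^{-3N}$, where $0<\delta\le1/2$, then for every $T>0$*
$$\mathbb E\min\Big\{1,\frac1N\sum_i\int_0^T|f_i|\,\mathrm dt\Big\}\le C\,\frac{T^{1/4}\big(T+\log(1/\delta)\big)^{1/2}}{N^{1/4}},$$
*where $C$ depends on $S$, $R_*$ and $\lambda$.*

*(b) Take meshes whose empirical measures converge weakly to $\mu_0$, with $\mu_0(\mathcal U)=1$. Add to each coordinate an independent uniform variable on $[-\delta_N/2,\delta_N/2]$, where $\exp(-N^{1/3})\le\delta_N\to0$. Then*
$$\mathbb E\,\frac1N\sum_i\sup_{t\le T_N}|x_i(t)-\xi_i(t)|\longrightarrow0$$
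*in each of the following cases:*

- *$\lambda=0$ and $T_N=o(N^{1/3})$;*
- *$T_N=T$ is fixed, the valences are uniformly bounded, and the longest initial edge tends to zero.*

For concentric spheres, the formal continuum gradient predicts that the gap closes like $e^{-2t}$, with equal contributions from the two terms. Theorem 1 shows that it closes like $e^{-t}$. For a hybrid method whose Chamfer stage satisfies the hypotheses of (b), that stage only projects along normals, so the correspondence is decided by the preceding stage.

The proof rests on a volume bound. When many vertices share the pull of distant target points, the flow expands volume in $\mathbb R^{3N}$ very rapidly, and a bounded flow cannot do so for long. A related instability makes principal curves saddle points (Duchamp and Stuetzle, 1996). Entropy estimates were used for the sliced Wasserstein flow by Cozzi and Santambrogio (2024).

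### 3.2 Local minima

The closest-point projection can miss most of the target. The next result shows that local minima cannot.

**Theorem 2.** *Let $S$ be non-flat. There are $c,C,\gamma_0>0$ such that every vertexwise stable $X$, and in particular every local minimiser of $F$, satisfies*
$$\frac cN\le\min F\le F(X)\le\frac CN .$$
*Moreover, for all $y\in S$ and $CN^{-1/4}\le s\le1$,*
$$cs^4\le\hat\mu_X(B(y,s))\le Cs^{\gamma_0}.$$

Criticality alone gives no such guarantee. Cut a sphere of radius $\varrho$ into $N$ equal lunes, and put a vertex halfway between the centroid of each lune and its closest point on the sphere. This is a critical point. All its vertices lie in the equatorial plane, so $F\ge\varrho^2/6$. The example also shows that Theorem 1(a) needs a random initial condition.

The proof uses an exact monotonicity formula for planar centroidal tessellations and a stress tensor that is almost divergence-free. Stability makes the ratio of the averaged principal stresses smaller than $3$. This is exactly the range in which the area distortion theorem of Astala (1994) makes the vertex density integrable.

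### 3.3 Convergence analysis

**Theorem 3.** *Let $S$ be real-analytic and bound a convex body, and let $\lambda=0$. For every $N\ge2$ and almost every $X(0)\in\mathbb R^{3N}$, the flow (2) converges to a vertexwise stable configuration. In particular, $\lim_{t\to\infty}F(X(t))\le C/N$.*

**Corollary 4.** *Under the assumptions of Theorem 3, take initial conditions as in Theorem 1(b), with $\mu_0$ supported in an open half-space disjoint from $S$. There are a fixed ball $B$ centred on $S$ and $c>0$ such that:*

- *$\hat\mu_{X(T_N)}(B)\to0$ in probability whenever $T_N\to\infty$ and $T_N=o(N^{1/3})$;*
- *$\liminf_{t\to\infty}\hat\mu_{X(t)}(B)\ge c$ almost surely, for every large $N$.*

## 4. Discussion

The reverse term of the Chamfer distance excludes poor local minima on non-flat targets, but on a fine mesh it moves almost no mass in bounded time. This gives the warm start a precise role: it must supply the tangential transport that the Chamfer stage omits.

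The results have several limitations. We assume a smooth target, exact integration over it, and continuous time. Theorem 2 does not depend on the optimiser, but Theorems 1 and 3 concern the plain gradient flow and do not cover AdamFlow. Theorems 2 and 3 omit the mesh Laplacian, so they control the vertices and say nothing about the triangles. Convexity is used only to make $Q$ twice differentiable at the limit, and we have not removed it. The constants in Theorem 2 come from compactness arguments, and we do not claim that the exponent $1/3$ is sharp.

## Appendix A. Second variation at one vertex

Fix a vertex $x=x_i$ in a bounded set, drop the index, and regard $Q$ as a function of $x$. Put
$$\psi(y)=\min_{j\ne i}|y-x_j|^2-|y-x|^2,$$
so that $V=\{\psi>0\}$. Let $P$ be the orthogonal projection onto a subspace of dimension 2 or 3 with orthonormal basis $(e_l)$. Define
$$a(y)=|P(y-x)|,\qquad\Delta_s=s^{-2}\sum_l\big[Q(x+se_l)+Q(x-se_l)-2Q(x)\big],$$
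$$O_t=\{y\in S:\ a(y)>0,\ |y-x|<\operatorname{dist}(y,X\setminus B(x,t))\}.$$

**Lemma 5.** *Suppose that $\liminf_{s\downarrow0}\Delta_s\ge-A$ with $0\le A<\infty$. Then:*

*(a) $\sigma\{\psi=0\}=0$ and $\limsup_{s\downarrow0}\Delta_s\le3m$.*

*(b) $\int_{O_t}a^2\,|D1_V|\le Ct(m+A)$ for all $t>0$, where $|D1_V|$ is the perimeter measure.*

*(c) If $\eta\ge0$ and $|y-x|\le2(a+\eta)$ on $V$, then $\|(a-\eta)_+\|_{L^2(V)}\le C(m+A)$. In particular, $q^{1/2}\le C(m+A)$ when $P=I$.*

*Proof.* With $b_l=2s(y-x)\cdot e_l$ we have $2Q(x\pm se_l)=\text{const}-\int(\psi\pm b_l-s^2)_+$. Use
$$(\psi\pm b_l-s^2)_+\ge(\psi\pm b_l)_+-s^21_{\{\psi>-2sa\}},$$
$$(\psi+b_l)_++(\psi-b_l)_+-2\psi_+=(|b_l|-|\psi|)_+.$$
Since $\max_l|b_l|\ge2sa/\sqrt3$, these give
$$\Delta_s\le3\sigma\{\psi>-2sa\}-\frac cs\int_{\{|\psi|<sa\}}a\,\mathrm d\sigma .$$
The set $\{a=0\}$ lies in a line, so it is null. Letting $s\downarrow0$ proves (a) and
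$$\limsup_{s\downarrow0}\frac1s\int_{\{0<\psi<sa\}}a\,\mathrm d\sigma\le C(m+A).\tag{3}$$

For (b), the functions $u_s=\min\{1,\psi_+/(sa)\}$ converge to $1_V$ and satisfy
$$a^2|\nabla u_s|\le(a|\nabla\psi|/s+a)\,1_{\{0<\psi<sa\}}.$$
On a compact subset of $O_t$ and for small $s$, the inequality $\psi<sa$ forces the minimising $x_j$ into $B(x,t)$, so $|\nabla\psi|\le2t$. Now use (3) and lower semicontinuity of total variation.

For (c), take $u_s=\min\{(a-\eta)_+,\psi_+/s\}$. Where $0<\psi<s(a-\eta)$ we have $|y-x|\le4a$ and
$$|\nabla\psi|\le2|x_j-x|\le4|y-x|+s .$$
Hence (3) gives $\limsup\|u_s\|_{W^{1,1}(S)}\le C(m+A)$. The embedding $W^{1,1}(S)\subset L^2(S)$ and Fatou's lemma finish the proof. ∎

## Appendix B. Fine-mesh limit

### B.1 Solutions of the flow

The facts below are standard for one-sided Lipschitz fields (see Lions and Seeger, 2024). Solutions exist in both time directions, and the set attainable at time $t$ is connected (Aubin and Cellina, 1984, Chapter 2). By semiconcavity there is $C_N$ such that
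$$t\mapsto e^{C_Nt}|X(t)-X'(t)|\ \text{ is non-decreasing}\tag{4}$$
for any two solutions. Thus $X(t)\mapsto X(0)$ is a Lipschitz map $\Psi_t$ of $\mathbb R^{3N}$.

By the area formula, almost every fibre of $\Psi_t$ is countable. Being connected, it is a point. Applying this to rational $t$ gives uniqueness for almost every $X(0)$. For such initial conditions, the flows of the mollified fields converge to the solution.

Since $\Psi_t$ maps null sets to null sets, almost every trajectory avoids any given null set at almost all times. In particular, it satisfies (2) at almost all times. Every term in (2) points towards a point of $\operatorname{conv}S$ or towards other vertices, so the vertices remain in the closure of $B(0,R_*)$.

### B.2 The volume bound

Let $\tau=\operatorname{tr}D\Pi\ge0$ on $\mathcal U$ and $\tau=0$ elsewhere. The function
$$\Theta(X)=\sum_iq_i^{1/2}+\frac1N\sum_i\tau(x_i)$$
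is non-negative and lower semicontinuous.

**Proposition 6.** *Under the assumptions of Theorem 1(a),*
$$\mathbb E\int_0^T\Theta(X(t))\,\mathrm dt\le C\big(T+\log(1/\delta)\big).$$

*Proof.* By Alexandrov's theorem, $Q$ is twice differentiable almost everywhere. At such a point apply Lemma 5 with $P=I$ and
$$A=(-\Delta_{x_i}Q)_+\le3m_i-\Delta_{x_i}Q .$$
This gives $cq_i^{1/2}\le4m_i-\Delta_{x_i}Q$. Also $\Delta\frac12\operatorname{dist}(\cdot,S)^2=3-\tau$ on $\mathcal U$. Therefore $-\Delta F\ge c\Theta-7$ almost everywhere in $B(0,R_*+2)^N$. The inequality also holds in distributions, because the singular part of the Hessian of a semiconcave function is non-positive.

Mollify the field in (2) with a kernel $\omega_\epsilon$. Its divergence is then at least $N(c\,\Theta*\omega_\epsilon-7-3\lambda)$. Its flow maps $B(0,R_*)^N$ into $B(0,R_*+1)^N$, so the Jacobian $\mathcal J$ at time $T$ satisfies
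$$\mathbb E\mathcal J\le\delta^{-3N}|B(0,R_*+1)|^N .$$
Liouville's formula and Jensen's inequality give
$$N\,\mathbb E\int_0^T\big(c\,\Theta*\omega_\epsilon(X^\epsilon(t))-7-3\lambda\big)\mathrm dt\le\mathbb E\log\mathcal J\le CN\log(1/\delta).$$
Let $\epsilon\to0$, using lower semicontinuity and Fatou's lemma. ∎

### B.3 Proof of Theorem 1

**(a)** Put $G_i=|f_i|/N$ and $I=\int_0^T\sum_iG_i\,\mathrm dt$. The other terms in (2) are bounded, so
$$\dot Q=-\frac1N\sum_if_i\cdot\dot x_i\le-N\sum_iG_i^2+C\sum_iG_i .$$
Hence $\int_0^T\sum_iG_i^2\le C(1+I)/N$. By Cauchy–Schwarz, $G_i\le(m_iq_i)^{1/2}$, and so
$$G_i\le(G_i^2)^{1/4}\,m_i^{1/4}\,(q_i^{1/2})^{1/2}.$$
Since $\sum_im_i\le1$, Hölder's inequality in $(i,t)$ yields
$$I\le C\Big(\frac{1+I}N\Big)^{1/4}T^{1/4}\Big(\int_0^T\Theta\,\mathrm dt\Big)^{1/2}.$$
Now use $\min\{1,I\}\le2I(1+I)^{-1/4}$, Jensen's inequality and Proposition 6.

**(b)** In both cases, (a) gives $I\to0$ in probability.

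Let $\lambda=0$, and fix a compact subset of $\mathcal U$. The ICP trajectories starting in it lie in a compact subset of $\mathcal U$, on a neighbourhood of which $D\Pi$ is bounded. Since $D\Pi(x)(x-\Pi x)=0$, a vertex in this neighbourhood satisfies
$$\frac{\mathrm d}{\mathrm dt}\Pi x_i=D\Pi\,f_i,\qquad\frac{\mathrm d}{\mathrm dt}(x_i-\Pi x_i)=-(x_i-\Pi x_i)+f_i-D\Pi\,f_i .$$
A continuity argument gives $\sup_{t\le T_N}|x_i-\xi_i|\le C\int_0^{T_N}|f_i|$ whenever the integral is below a threshold. Both $C$ and the threshold depend only on the compact set. Markov's inequality over $i$, followed by exhaustion of $\mathcal U$, proves the claim.

In the second case, let $e_i(t)=\sup_{s\le t}|x_i(s)-\xi_i(s)|$, and fix $\omega\in C_c(\mathcal U)$ with $0\le\omega\le1$. If $x_i(0)\in\operatorname{supp}\omega$, then $|\Pi x_i-\Pi\xi_i|\le C_\omega e_i$. This follows from smoothness when $e_i$ is small and from boundedness otherwise. Also $(\mathcal L\xi)_i=o(1)$ uniformly for these $i$. Writing $\deg_i$ for the valence, we obtain
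$$e_i(t)\le\int_0^t\Big(C_\omega e_i+\frac\lambda{\deg_i}\sum_{j\sim i}e_j+|f_i|\Big)\mathrm ds+o(1).$$
The weights $\omega_i=\omega(x_i(0))$ differ by $o(1)$ across edges. Hence $\mathcal E=\frac1N\sum_i\deg_i\omega_ie_i$ satisfies
$$\mathcal E(t)\le C_\omega\int_0^t\mathcal E\,\mathrm ds+CI+o(1).$$
Apply Grönwall's inequality and let $\omega$ increase to $1_{\mathcal U}$. The $e_i$ are bounded, so convergence in probability implies convergence in mean. ∎

## Appendix C. Local minima

Throughout this appendix, $S$ is non-flat.

### C.1 Admissible sets

We need a class of sets that includes limits as $N\to\infty$. For a compact $K\subset\operatorname{conv}S$, put
$$d=\operatorname{dist}(\cdot,K),\qquad V_k=\{y\in S:|y-k|=d(y)\},\qquad r_k=\sigma(V_k)^{1/2}.$$
A point $k\in K$ with $r_k>0$ is a *site*. Two cells intersect within a plane, and hence in a null set. Let $P_k$ be the projection onto the tangent plane at $\Pi k$.

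We call $K$ *admissible* if the cells of its sites cover almost all of $S\setminus K$ and the following hold with a constant $\Lambda=\Lambda(S)$.

- **(A1)** $\operatorname{dist}(k,S)\le\Lambda r_k^2$ for all $k\in K$.
- **(A2)** $\int_{V_k}P_k(y-k)\,\mathrm d\sigma=0$ and $\int_{V_k}|y-k|^2\,\mathrm d\sigma\le\Lambda r_k^4$ for all sites.
- **(A3)** $\int_{O_t}|P_k(y-k)|^2\,|D1_{V_k}|\le\Lambda tr_k^2$ for all sites and all $t>0$, where $O_t$ is defined as in Appendix A using $K$, $k$ and $P_k$.

**Lemma 7.** *The constant $\Lambda$ can be chosen so that the following hold.*

*(a) A vertexwise stable $X$ consists of distinct points of $\operatorname{conv}S$ with $m_i>0$. It is admissible if $\max_Sd$ is small enough.*

*(b) Every sequence of vertexwise stable configurations with $N\to\infty$ has a subsequence that converges in Hausdorff distance to an admissible $K$. All sites of $K$ are isolated, and some point of $K$ is not a site.*

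*Proof.* (a) Drop the index. Let $p$ be the nearest point in the definition of stability, and put $\eta=|x-p|$. Keeping $p$ and $V$ fixed while $x$ moves gives a smooth upper bound for the loss. Its gradient must vanish, so
$$\int_V(y-x)\,\mathrm d\sigma=\frac{x-p}N.\tag{5}$$
Thus $x\in\operatorname{conv}S$. Lemma 5 applies with $P=I$ and $A=3/N$. If $m=0$, then $x=p$ by (5), and $\psi\ge0$ near $p$, contradicting Lemma 5(a). So $m>0$, and the vertices are distinct. Moreover,
$$q\le C(m+1/N)^2,\qquad\eta\le Cq/m,\qquad\eta\le Cm^{1/2}.\tag{6}$$
The first bound is Lemma 5(c). The second follows from the normal component of (5), using (1) and $|y-p|\le2|y-x|$. For the third, use $\eta^2\le q/m$ if $m\ge1/N$, and $\eta\le N(mq)^{1/2}$ otherwise.

For $v$ tangent at $p$, the chart at $p$ gives
$$|x+v-Y(v)|^2\le\eta^2+C\eta|v|^2+C|v|^4 .$$
Since $\eta/N\le Cm$ by (5), Lemma 5 also applies with the tangential projection and $A=Cm$. This gives (A3).

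If $\max_Sd$ is small, (1) gives $|y-x|\le2(a+\eta)$ on $V$. By Lemma 5(c) and (6), the number $\varrho=(q/m)^{1/2}\le\max_Sd$ satisfies $\varrho\le Cm^{1/2}+C\varrho^2$. Hence $q\le Cm^2$, and (A1) and (A2) follow from (5) and (6).

(b) Order the vertices by decreasing $m_i$. Along a subsequence, the vertex sets converge to some $K$. For each fixed $i$, we may also assume that $x_i^N\to x_i$ and that $1_{V_i^N}\to\chi_i$ weakly-\*. Let $\mathcal I=\{i:\chi_i\ne0\}$.

Suppose that $i\in\mathcal I$ and that other vertices approach $x_i^N$, with limiting direction $u$. Then $(y-x_i)\cdot u\le0$ on $\{\chi_i>0\}$, whereas (5) gives $\int(y-x_i)\chi_i=0$. So $\chi_i$ is carried by a plane, which is impossible. Hence the points $x_i$, $i\in\mathcal I$, are distinct and isolated in $K$, and a limit point of $x_N^N$ is none of them.

By (6) and $m_i\le1/i$, we have $\sum_{i>M}q_i\le C(1/M+1/N)$. Thus $\sum_{\mathcal I}\chi_i=1$ almost everywhere on $S\setminus K$. Since $\chi_i\le1_{V_{x_i}}$ and overlaps are null, $\chi_i=1_{V_{x_i}}$ and the convergence is strong in $L^1$. The sites are therefore exactly the $x_i$ with $i\in\mathcal I$.

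Every other point of $K$ is a limit of vertices with $m\to0$, so it lies on $S$ by (6). At the sites, (A1) and (A2) are limits of (5) and (6). For (A3), apply Lemma 5(b) with $P=I$ and radius $2t$. Compact subsets of the limiting $O_t$ eventually lie in $O_{2t}$, so lower semicontinuity applies. ∎

### C.2 Separation of the sites

An admissible set is *$\theta$-separated* if
$$|k-x|\ge\theta r_x\quad\text{for all }k\in K\setminus\{x\}\tag{7}$$
holds at every site $x$. The difficulty is to exclude sites stacked along a normal line.

**Lemma 8.** *There is $\theta_0\in(0,1)$ with the following property. If $K$ is admissible, $0<\theta\le\theta_0$, and (7) holds at all sites with $r_x>\theta_0$, then $K$ is $\theta$-separated.*

*Proof.* **Step 1: small cells.** Take any sequence of sites $x$ of admissible sets with $r_x\to0$. Move $x$ to the origin, make its tangent plane horizontal, and dilate by $1/r_x$. By (A1), $S$ converges locally to the horizontal plane. Along a subsequence, $K$ converges locally to some $K_\infty$.

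Condition (A3) with $t=Lr_x$ bounds the perimeter on annuli. So the cells converge locally in $L^1$ to a set $V_\infty$, along a further subsequence. By (A2), this set has area 1, centroid 0 and second moment at most $\Lambda$. Consequently $\int_{V_\infty}(z\cdot e)_+\ge c$ for every horizontal unit vector $e$. The convex set
$$\mathcal C=\{z\in\mathbb R^2\times\{0\}:\ 2z\cdot k\le|k|^2\text{ for all }k\in K_\infty\}$$
contains $V_\infty$ up to a null set, and therefore contains $D_c$.

For every $\epsilon>0$, compact subsets of $\operatorname{int}\mathcal C\setminus\{0\}$ eventually lie in the rescaled $O_{\epsilon r_x}$. By (A3), $1_{V_\infty}$ is constant on this connected set. So $V_\infty=\mathcal C$ almost everywhere. We record three consequences.

- (i) The limiting cell contains $D_c$ up to a null set.
- (ii) Since $\mathcal C$ has finite area, there are $k\in K$ with $|k-x|=O(r_x)$ and $|P_x(k-x)|/r_x$ bounded below.
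- (iii) If $k\in K\setminus\{x\}$ and $|k-x|=o(r_x)$, then $|P_x(k-x)|=o(|k-x|)$. Otherwise $V_\infty$ would lie in a half-plane bounded by a line through 0.

**Step 2: a close neighbour.** If the lemma fails, there is a sequence of counterexamples with $\theta_0\to0$. In each one, choose a site $x$ that violates (7) and has the largest $r=r_x$. This is possible because $\sum r_k^2\le1$. Then $r,\theta\to0$. Choose $k_0\ne x$ with $|k_0-x|<\theta r$. By maximality, $k_0$ belongs to
$$\mathcal G=\{k\in K\setminus\{x\}:\ |k-x|<2\theta r,\ r_k\le r\}.$$

We claim that $r_k=o(|k-x|)$ uniformly on $\mathcal G$. Otherwise, along a subsequence, there are $k\in\mathcal G$ with $|k-x|=O(r_k)$. If $r_k/r$ stays bounded below, then (i), applied at $x$ and at $k$, makes their cells overlap in positive area. So $r_k=o(r)$. By (ii) at $k$, there is $k'$ within $O(r_k)$ of $k$ with $|P_k(k'-k)|/r_k$ bounded below. But (iii), applied to $k$ and $k'$, gives $|P_x(k'-k)|=o(r_k)$. Since $P_k-P_x\to0$, this is a contradiction, and the claim follows.

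**Step 3: the contradiction.** Put $p=\Pi x$ and $\eta=|x-p|$. By the claim, (A1) and (iii), each $k\in\mathcal G$ is within $o(|k-x|)$ of both $S$ and the normal line at $p$. Hence $\eta=(1+o(1))|k_0-x|>0$ and
$$\epsilon:=\eta^{-1}\sup_{k\in\mathcal G}(|k-p|+r_k)\to0 .$$

Let $y\in S$ satisfy $\eta/8<|y-p|<\eta/4$, and let $k\in K$ be nearest to $y$. Then
$$|k-k_0|\le2|y-k_0|<|k_0-x|<\theta r .$$
By maximality of $r$, this gives $k\in\mathcal G$. In particular $d(y)\ge\eta/9$.

By (A2) and Chebyshev's inequality, half of each cell $V_k$ with $k\in\mathcal G$ lies in $B(p,C\epsilon\eta)$. So $\sum_{\mathcal G}r_k^2\le C\epsilon^2\eta^2$. Integrating $d^2$ over the annulus now gives
$$c\eta^4\le\Lambda\sum_{\mathcal G}r_k^4\le C\epsilon^4\eta^4,$$
which is impossible. ∎

From now until the end of Section C.4, constants may depend on $\theta\in(0,1)$.

**Lemma 9.** *There is $\epsilon_1>0$ such that every site $x$ of a $\theta$-separated set with $r_x\le\epsilon_1$ satisfies*
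$$S\cap B(x,\theta r_x/2)\subset V_x\cap B(x,\epsilon_1)\subset B(x,Cr_x).$$

*Proof.* The first inclusion follows from (7). For $k\ne x$, conditions (A1), (7) and (1) bound the normal component of $k-x$ by $C|k-x|^2$. In the chart at $\Pi x$,
$$|Y(z)-k|^2-|Y(z)-x|^2=|k-x|^2\big(1+O(|z|^2+r_x^2)\big)-2z\cdot P_x(k-x).$$
Let $\mathcal C=\{z:2z\cdot P_x(k-x)\le|k-x|^2\text{ for all }k\in K\}$. This set is convex and contains $D_{\theta r_x/2}$. For $|z|\le\epsilon_1$,
$$z\in\tfrac12\mathcal C\ \Longrightarrow\ Y(z)\in V_x\ \Longrightarrow\ z\in2\mathcal C .$$
So if $Y(z)\in V_x$, the cell contains the image of the convex hull of $z/4$ and $D_{\theta r_x/4}$. Comparing areas gives $r_x^2\ge\theta r_x|z|/16$. ∎

### C.3 A monotonicity formula

**Lemma 10.** *Let $K\subset\mathbb R^2$ be closed, with $0\in K$, and let $d=\operatorname{dist}(\cdot,K)$. Suppose that $\mathbb R^2\setminus K$ is covered by the Voronoi cells $V_j$ of countably many points $x_j\in K$. Suppose also that each $V_j$ has centroid $x_j$ and satisfies $D(x_j,s_j)\subset V_j\subset D(x_j,Ms_j)$, with $s_j>0$ and $M$ fixed.*

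*(a) If $0$ is not one of the $x_j$, then $K=\mathbb R^2$.*

*(b) If $d\le s/2$ on $\partial D_s$, then $\int_{D_{Ls}}d^2\le4L^4\int_{D_s}d^2$ for all $L\ge1$.*

*Proof.* Let $x(y)=x_j$ on $V_j$ and $x(y)=y$ on $K$. Put
$$A(y)=|x(y)|^2,\qquad W(y)=|y|^2-d(y)^2=\sup_{k\in K}(2k\cdot y-|k|^2).$$
The function $W$ is convex and non-negative. Almost everywhere,
$$y\cdot\nabla W=W+A,\qquad W-A=2x(y)\cdot(y-x(y)).$$
So $W-A$ has integral zero on each cell.

We have $A\le4|y|^2$. Since $|x_j|\ge2s_j$ when $x_j\ne0$, we also have $A\ge c|y|^2$, except on the bounded cell of $0$ if $0$ is one of the $x_j$. Taking $k=x(y/2)$ in the supremum and using $W(y/2)\ge0$ gives $W(y)\ge A(y/2)$. Thus the sublevel sets of $A$ and $W$ are bounded.

Define $\Phi(t)=\int(t-W)_+\,\mathrm dy$. The divergence theorem for $y(t-W)_+$ gives $2\Phi=\int_{\{W<t\}}(W+A)$. Also $t\Phi'=\Phi+\int_{\{W<t\}}W$. Since $A$ is constant on cells, for almost every $t$,
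$$t\Phi'-2\Phi=\frac12\int(W-A)\big(1_{\{W<t\}}-1_{\{A<t\}}\big)\,\mathrm dy\le0.\tag{8}$$
Hence $\Phi(t)/t^2$ is non-increasing. The excess $e(t)=\Phi(t)-\pi t^2/2$ satisfies
$$\int_{D_{\sqrt t}}d^2\le e(t)\le\int_{\{W<t\}}d^2.\tag{9}$$

In (b), $W\ge3s^2/4$ on $\partial D_s$, so convexity gives $\{W<s^2/2\}\subset D_s$. Comparing $e(t)/t^2$ at $t=s^2/2$ and $t=L^2s^2$ proves (b).

In (a), both $W$ and $A$ are comparable to $|y|^2$, so $\Phi(t)/t^2$ is bounded. Integrating (8) against $t^{-3}\,\mathrm dt$ gives
$$\int(W-A)(A^{-2}-W^{-2})\,\mathrm dy<\infty .$$
The integrand is at least $c(W-A)^2/A^3$, and $\int_{V_j}(W-A)^2\ge\pi|x_j|^2s_j^4$. Thus $\sum_j(s_j/|x_j|)^4<\infty$.

It follows that $d(y)=o(|y|)$ as $y\to0$. By (9), $e(t)/t^2\to0$ as $t\to0$. This quotient is non-negative and non-increasing, so $e\equiv0$ and $d\equiv0$. ∎

**Lemma 11.** *For every $L\ge1$ there is $\gamma>0$ such that every $\theta$-separated set has the following properties.*

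*(a) If $x$ is a site with $r_x\le\gamma$, and $k\in K$ satisfies $|k-x|\le Lr_x$, then $r_k\ge\gamma r_x$.*

*(b) If $y\in S$, $s\le\gamma$ and $d\le s/8$ on $S\cap B(y,s)$, then*
$$\int_{B(y,20s)}d^2\,\mathrm d\sigma\le4\cdot41^4\int_{B(y,s)}d^2\,\mathrm d\sigma+\frac{s^4}L .$$

*Proof.* Take counterexamples with $\gamma\to0$. In (a), centre at $k$ and dilate by $1/r_x$. In (b), centre at a point of $K$ nearest to $y$ and dilate by $1/s$. In both cases, $K$ has two distinct points at bounded distance from the origin. So (7) bounds all rescaled sizes locally. By (A1), a subsequence of the sets converges locally to a planar set $K_\infty\ni0$.

Let the $x_j$ be the subsequential limits of sites whose rescaled sizes stay bounded below. By (7) they are isolated, and the corresponding cells converge almost everywhere to their Voronoi cells. By Lemma 9 these cells cover the complement of $K_\infty$ and satisfy the inclusions in Lemma 10. By (A2) they have centroids $x_j$, since the second moment bound controls their distant parts.

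In (a), the origin is not an $x_j$, by (7), while the limit of $x$ is an isolated point. This contradicts Lemma 10(a). In (b), Lemma 10(b) with radius $1/2$ and factor $41$ contradicts the limit of the assumed inequality. ∎

### C.4 The stress tensor

For an admissible set, let $h=r_k$ on the cell of each site $k$, and $h=0$ on the rest of $S$. We use the same letter for this function in charts.

**Proposition 12.** *There are $\beta>1$ and $\kappa,R_1,C>0$ with the following property. Let $K$ be $\theta$-separated, $p\in S$ and $R\le R_1$. Suppose that $d(p)\le R$ and that $r_k\le\kappa R$ for all $k\in K\cap B(p,10R)$. In the chart at $p$, let $H$ be the mean of $h^2$ on $D_{R/2}$. If $H>0$, then*
$$|\{z\in D_{R/2}:h(z)\le t\}|\le CR^2(t^2/H)^\beta\qquad(t>0).$$

*Proof.* We choose first a small $\varepsilon>0$, then $\kappa=\varepsilon/4$, and then a small $R_1$. Dependence on $\varepsilon$ is shown by a subscript. Since $H\le R^2$, we may assume $t\le R/4$.

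List the sites in $B(p,10R)$ as $x_j$, with sizes $r_j$ and horizontal coordinates $z_j$. Let $U_j$ be the set $V_{x_j}\cap B(x_j,\epsilon_1)$ in the chart. By Lemma 9,
$$D(z_j,cr_j)\subset U_j\subset E_j:=D(z_j,Cr_j).$$
These sets cover almost all of $D_{3R}\cap\{d\circ Y>0\}$. The matrices $M_j=\int_{U_j}(z-z_j)(z-z_j)^\top\mathrm dz$ satisfy
$$cr_j^4I\le M_j\le Cr_j^4I.\tag{10}$$

**Step 1: force balance.** Put $u=\frac12(d\circ Y)^2$ and $g_j(z)=DY(z_j)^\top(Y(z)-x_j)$. On $U_j$,
$$\nabla u=g_j+O(r_j^2),\qquad g_j=z-z_j+O(Rr_j),\qquad u=\tfrac12|z-z_j|^2+O(Rr_j^2).$$

By (A1), (A2) and (1), $\int_{V_{x_j}}(y-x_j)\,\mathrm d\sigma=O(r_j^4)$. Removing the part outside $B(x_j,\epsilon_1)$ costs $O(r_j^4)$, by (A2). Freezing the area element at $z_j$ costs the same. Hence $\int_{U_j}g_j=O(r_j^4)$.

Define an integrable matrix field $\Sigma_j$, supported in $E_j$, by its action on matrix fields $Z$:
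$$\int\Sigma_j:Z=\int_{U_j}\Big[u\operatorname{tr}Z(z)+\int_0^1g_j(z)^\top Z\big(z_j+s(z-z_j)\big)(z-z_j)\,\mathrm ds\Big]\mathrm dz .$$
Then
$$\|\Sigma_j\|_{L^1}\le Cr_j^4,\qquad\int\Sigma_j=\tfrac12(\operatorname{tr}M_j)I+M_j+O(Rr_j^4).\tag{11}$$

Let $\Sigma=\sum_j\Sigma_j$, and let $\zeta$ be a Lipschitz vector field supported in $D_{2R}$. In the identity $\int(u\operatorname{div}\zeta+\nabla u\cdot\zeta)=0$, write $\zeta=\zeta(z_j)+(\zeta-\zeta(z_j))$ on $U_j$. This gives
$$\Big|\int\Sigma:D\zeta\Big|\le\int|\zeta|\,\mathrm d\nu,\qquad\nu=C\sum_j\big(r_j^4\delta_{z_j}+r_j^21_{U_j}\,\mathrm dz\big).\tag{12}$$

**Step 2: an averaging scale.** Set
$$\ell(z)=t+\sup_j\big(r_j/\varepsilon-\varepsilon|z-z_j|\big)_+,\qquad J(z)=\{j:E_j\cap D(z,\ell(z))\ne\emptyset\}.$$
The function $\ell$ is $\varepsilon$-Lipschitz, and $t\le\ell\le R/2$. For $j\in J(z)$ we have $\ell\ge r_j/\varepsilon-\varepsilon\ell-C\varepsilon r_j$, so $r_j\le2\varepsilon\ell(z)$.

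If the $j$-th term in the supremum is positive, every point of $K$ nearest to $Y(z)$ lies within $6r_j/\varepsilon^2$ of $x_j$. Lemma 11(a) therefore gives
$$h\le\ell\le t+C_\varepsilon h\quad\text{almost everywhere on }D_R.\tag{13}$$

Let $\chi(b)=\frac3\pi(1-|b|)_+$ and $\chi_j=\chi((z_j-z)/\ell(z))$. Define
$$\mathcal P(z)=t^2+\ell^{-2}\sum_j\chi_jr_j^4 .$$
The cell containing $z$ contributes at least $ch^4/\ell^2$. Together with (13) and $\sum_{J(z)}r_j^2\le C\ell^2$, this gives
$$c_\varepsilon\ell^2\le\mathcal P\le C\ell^2 .$$

On $Y(D(z,\ell))$ we have $d\le C\varepsilon\ell$. So Lemma 11(b) applies with $s=\ell/4$ and $L\ge1/c_\varepsilon$, and gives
$$\sum_{j\in J(z)}r_j^4\le C\int_{D(z,2\ell)}u\le C\int_{D(z,\ell/4)}u+\frac{C\ell^4}L\le C\ell^2\mathcal P.\tag{14}$$
The last constant does not depend on $\varepsilon$.

**Step 3: averaging.** As in de Rham's regularisation of currents, we average over changes of variables. For $|b|\le1$, the map $\tau_b(z)=z+\ell(z)b$ is a bi-Lipschitz homeomorphism of the plane. On $D_R$ put
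$$\mathcal B(z)=t^2I+\int\Sigma(\tau_bz)\operatorname{cof}D\tau_b(z)\,\chi(b)\,\mathrm db .$$
For $\zeta$ supported in $D_R$, a change of variables gives
$$\int\mathcal B:D\zeta=\int\chi(b)\int\Sigma:D(\zeta\circ\tau_b^{-1})\,\mathrm dz\,\mathrm db .$$

Apply (12) to the inner integral. For fixed $z'$, substitute $z=\tau_b^{-1}z'$ in the integral over $b$. The map $z\mapsto b=(z'-z)/\ell(z)$ has Jacobian at most $2\ell^{-2}$. So $\operatorname{div}\mathcal B$ is a function, and
$$|\operatorname{div}\mathcal B(z)|\le C\ell^{-2}\nu(D(z,\ell))\le C\mathcal P(z).\tag{15}$$

We have $\operatorname{cof}D\tau_b=I+O(\varepsilon)$, and $\chi((\cdot-z)/\ell)=\chi_j+O(\varepsilon)$ on $E_j$ for $j\in J(z)$. By (11) and (14),
$$\mathcal B=t^2I+\tfrac12(\operatorname{tr}M)I+M+O\big((\varepsilon+R)\mathcal P\big),\qquad M=\ell^{-2}\sum_j\chi_jM_j .$$
By (10), the smaller eigenvalue of $M$ is at least $c$ times the larger. The eigenvalues of the main term are therefore comparable to $\mathcal P$, and their ratio is at most
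$$\frac{3+c}{1+3c}<3.$$

**Step 4: a quasiconformal map.** In complex notation, write $(\operatorname{cof}\mathcal B)v=\alpha_1v+\alpha_2\bar v$. For small $\varepsilon$ and $R$, Step 3 gives
$$c\mathcal P\le|\alpha_1|\le C\mathcal P,\qquad|\arg\alpha_1|\le\tfrac14,\qquad|\alpha_2|\le k_1|\alpha_1|$$
with a fixed $k_1\in(0,1/2)$. By (15), $\partial_{\bar z}\alpha_1-\partial_z\alpha_2=\vartheta\alpha_1$ with $|\vartheta|\le C$.

Extend $\vartheta$ and $\mu=\alpha_2/\alpha_1$ by zero. Choose $s>2$ such that the Beurling transform $\mathcal S$ has norm at most $3/2$ on $L^s$ (Astala et al., 2009, Chapter 4). Let $\varphi$ be the Cauchy transform of $-(I-\mu\mathcal S)^{-1}\vartheta$. Then $\varphi\in W^{1,s}(D_R)$ and
$$\varphi_{\bar z}-\mu\varphi_z=-\vartheta,\qquad|\varphi|\le CR^{1-2/s}\|\vartheta\|_{L^s}\le CR\le\tfrac14 .$$

The form $e^\varphi(\alpha_1\,\mathrm dz+\alpha_2\,\mathrm d\bar z)$ is closed, so it equals $\mathrm dw$ for a Lipschitz map $w$ on $D_R$. Since
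$$\operatorname{Re}w_z-|w_{\bar z}|\ge(\cos\tfrac12-\tfrac12)|w_z|\ge ct^2,$$
the map $w$ is strongly monotone, and hence injective. It is $\Gamma$-quasiconformal with $\Gamma=(1+k_1)/(1-k_1)<3$, and its Jacobian satisfies $c_\varepsilon\ell^2\le J_w^{1/2}\le C\ell^2$.

**Step 5: area distortion.** Theorem 1.1 of Astala (1994) states that a $\Gamma$-quasiconformal map $g$ of the unit disc onto itself with $g(0)=0$ satisfies $|g(E)|\le C_\Gamma|E|^{1/\Gamma}$ for all Borel sets $E$. Applying it to $g^{-1}$ and the set $g(\{J_g\le s^2\})$ gives
$$|\{J_g\le s^2\}|\le Cs^\beta,\qquad\beta=\frac2{\Gamma-1}>1 .$$

By the Riemann mapping theorem, $w(Rz)/R=\omega(g(z))$ with $\omega$ conformal and $g$ as above. Mori's theorem keeps $g(D_{1/2})$ at a fixed distance from the unit circle. By Koebe's distortion theorem, $|\omega'\circ g|$ is then comparable to $|\omega'(0)|$ on $D_{1/2}$.

Since $\int J_g\le\pi$, the mean of $J_w^{1/2}$ on $D_{R/2}$ is at most $C|\omega'(0)|$. By (13), this mean is at least $c_\varepsilon H$. Where $h\le t$, (13) gives $J_w^{1/2}\le C_\varepsilon t^2$, and so $J_g^{1/2}\le C_\varepsilon t^2/H$ at the corresponding point. The proposition follows. ∎

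### C.5 Proof of Theorem 2

**Coverage.** We first show that $\max_Sd\to0$ as $N\to\infty$, uniformly over vertexwise stable configurations. It suffices to show that every limit $K$ in Lemma 7(b) contains $S$.

Only finitely many sites of $K$ have $r_x>\theta_0$, and they are isolated. By Lemma 8, $K$ is $\theta$-separated for some $\theta>0$. The set $Z=\{k\in K:r_k=0\}$ is non-empty, closed and contained in $S$.

Let $p\in Z$. By (7), $r_k\le|k-p|/\theta$ for all $k\in K$, so $h(z)\le C|z|$ in the chart at $p$. For small $R$, no site $k\in B(p,10R)$ has $r_k>\kappa R$, because Lemma 11(a) with $L=10/\kappa$ would then give $r_p>0$.

If $H>0$, Proposition 12 would give $ct^2\le CR^2(t^2/H)^\beta$ for all small $t$. This is impossible because $\beta>1$. So $H=0$, and $K$ contains a neighbourhood of $p$ in $S$. The points of this neighbourhood are not isolated, so they belong to $Z$. Since $S$ is connected, $Z=S$.

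**The loss.** Fix $\theta=\theta_0$ and $R=R_1$. For all $N\ge N_0$, coverage and Lemmas 7(a) and 8 show that $X$ is $\theta_0$-separated. Proposition 12 then applies at every $p\in S$, with a mean that we denote by $H_p$.

By that proposition, $h^2\ge cH_p$ outside an arbitrarily small fraction of the patch $Y(D_{R/2})$, if $c$ is small enough. When $|p-p'|\le R/8$, the two patches overlap in a fixed fraction of their area, so $H_{p'}\ge cH_p$. By connectedness and compactness, all $H_p$ are comparable to
$$\bar H=\int_Sh^2\,\mathrm d\sigma=\sum_ir_i^4 .$$
A finite covering now gives
$$\sigma\{h\le t\}\le C(t^2/\bar H)^\beta.\tag{16}$$
Each cell contributes exactly 1 to the integral of $h^{-2}$. Therefore
$$N=\int_Sh^{-2}\,\mathrm d\sigma\le\frac1{\bar H}+C\int_{1/\bar H}^\infty(s\bar H)^{-\beta}\,\mathrm ds\le\frac C{\bar H}.$$
By (A1) and (A2), $F(X)\le C\bar H\le C/N$. For $N<N_0$, the same bound follows from $X\subset\operatorname{conv}S$.

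For the lower bound, any $N$ balls of radius $cN^{-1/2}$ cover at most half of $S$. Hence $\min F\ge c/N$.

**The distribution.** By Lemma 9, every cell lies within $C\bar H^{1/4}\le CN^{-1/4}$ of its vertex. Let $s$ exceed twice this distance, and let $n$ be the number of vertices in $B(y,s)$. Their cells cover $S\cap B(y,s/2)$, so Cauchy–Schwarz gives $cs^2\le(n\bar H)^{1/2}$. Thus $n\ge cNs^4$.

The same cells lie in $B(y,2s)$. Since $\bar H\ge1/N$, estimate (16) gives
$$n\le\int_{B(y,2s)}h^{-2}\,\mathrm d\sigma\le CNs^{2(1-1/\beta)}.$$
For $N<N_0$, enlarge $C$ so that the range of $s$ in the theorem is empty. ∎

## Appendix D. Long-time behaviour

### D.1 Proof of Theorem 3

An analytic compact surface is non-flat and contains no segment. We consider only trajectories with the almost-everywhere properties of Appendix B.1.

**Step 1: convergence.** We follow the approach of Portales et al. (2025). The first term of $F$ is subanalytic. The term $Q$ is a parametric integral of a globally subanalytic function, so it is definable in $\mathbb R_{\mathrm{an},\exp}$ (Cluckers and Miller, 2011, Theorem 1.3).

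Let $F_\infty=\lim F(X(t))$. The Kurdyka–Łojasiewicz inequality (Bolte et al., 2007) provides an increasing continuous function $\varphi$, of class $C^1$ on some $(0,\epsilon)$ and with $\varphi(0)=0$. It satisfies $\varphi'(F-F_\infty)|\nabla F|\ge1$ along the trajectory whenever $0<F-F_\infty<\epsilon$. Hence
$$|\dot X|\le-\frac{\mathrm d}{\mathrm dt}\varphi(F-F_\infty)$$
at late times. So the trajectory has finite length and converges to some $X^*$.

Applying (4) to time translates gives $|\dot X(t)|\ge e^{-C_N}|\dot X(t')|$ for almost all $t'\le t\le t'+1$. Therefore $\dot X(t)\to0$ outside a null set of times.

**Step 2: the limiting cells.** Suppose that $x_i$ and $x_j$ tend to the same point $x$, and let $u=(x_j-x_i)/|x_j-x_i|$. Their cells lie on opposite sides of the bisector, and $\Pi$ is monotone. By (2),
$$N\int_{V_i\cup V_j}|(y-x)\cdot u|\,\mathrm d\sigma=(f_j-f_i)\cdot u+o(1)=(\Pi x_i-\Pi x_j)\cdot u+o(1)\le o(1).$$
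Non-flatness gives $m_i,m_j\to0$.

Whenever $m_i\to0$, equation (2) forces $x_i^*\in S$. But then the vertices converging to $x_i^*$ together own a fixed neighbourhood of it, so their masses cannot all vanish. Hence the vertices of $X^*$ are distinct and have cells of positive area.

Each bisector plane thus has points of $S$ strictly on both sides. By convexity, it meets $S$ transversally. Two different bisectors of one vertex have at most two common points on $S$. Near $X^*$, the derivative of $\int_{V_i}(x_i-y)\,\mathrm d\sigma$ is therefore given by an area term and integrals over the boundary arcs, all of which vary continuously. So $Q$ is $C^2$ near $X^*$.

**Step 3: the closest points.** By (2) and continuity of $\nabla Q$, each $\Pi x_i(t)$ converges to a point $p_i$ nearest to $x_i^*$. For $x\in\mathcal U$, the tangential part of $D\Pi(x)$ is the inverse of the Hessian of $y\mapsto\frac12|y-x|^2$ on $S$ at $\Pi x$. If this Hessian were degenerate at $(x_i^*,p_i)$, then $\Theta(X(t))\to\infty$.

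Apply Proposition 6 to the uniform law on a large cube. Fatou's lemma gives
$$\liminf_{T\to\infty}\frac1T\int_0^T\Theta\,\mathrm dt<\infty$$
for almost every initial condition. So we may assume that all these Hessians are non-degenerate.

By the implicit function theorem, the squared distance to a small neighbourhood $S_i$ of $p_i$ is then smooth near $x_i^*$. Using $S_i$ in the $i$-th term of $F$ defines a $C^2$ function $\tilde F$ with $\nabla\tilde F(X^*)=0$. The trajectory eventually solves $\dot X=-N\nabla\tilde F(X)$.

**Step 4: saddle points.** We use the argument of Lee et al. (2019). Suppose that $\nabla^2\tilde F(X^*)$ has a negative eigenvalue. By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), the trajectories of $\tilde F$ that stay near $X^*$ lie in a $C^1$ manifold of positive codimension.

Countably many of the corresponding neighbourhoods in $\mathbb R^{3N}\times S^N$ cover all such pairs $(X^*,(p_i))$. The initial conditions leading to them therefore lie in countably many images of null sets under the Lipschitz maps $\Psi_n$, $n\in\mathbb N$.

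For almost every initial condition, then, $\nabla^2\tilde F(X^*)\ge0$. So $X^*$ is vertexwise stable, and Theorem 2 applies. ∎

### D.2 Proof of Corollary 4

Choose coordinates so that the half-space lies above $S$. For $x\in\operatorname{supp}\mu_0$, the outward normal at $\Pi x$ has a positive vertical component. So a small ball $B$ about the lowest point of $S$ is at a positive distance from $\Pi(\operatorname{supp}\mu_0)$. Theorem 1(b) gives the first assertion. Theorem 3 and the lower bound on $\hat\mu_X(B)$ in Theorem 2 give the second. ∎
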